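# On-Line Optimization of Switched-Mode Systems: Local Minimax Bounds for Finitely Many Model Evaluations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately optimal switching times can be computed on line when the state is known through an observer and the dynamics and cost can be evaluated only finitely often. We consider $C^r$ systems in $R^n$, with $r\ge3$ and $n\ge2$, near a nondegenerate interior optimum whose trajectory has nonzero velocity and satisfies a transversality condition. Model evaluations are counted and arithmetic is free. For every nonincreasing bound on the observer error and every evaluation schedule, we determine up to constant factors the least worst-case error of a deterministic algorithm at a given time before the first switch. For randomized algorithms we determine it up to a logarithmic factor, and up to constants when $n\le 2r-2$. The error can be polynomially larger than the sum of the errors that observation and computation would cause separately.**

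## I. INTRODUCTION

Optimal timing control seeks the instants at which a hybrid system should pass through a prescribed sequence of modes. Derivative formulas and first- and second-order algorithms for this problem can be found in [6], [11], [14]. The systems studied here have the form

$$\dot x=f_j(x)\quad\text{on }[\tau_{j-1},\tau_j),\qquad j=1,\dots,N+1, \tag{1}$$

where $x\in R^n$, $\tau_0=0$ and $\tau_{N+1}=T$. The vector $\tau=(\tau_1,\dots,\tau_N)$ is chosen to minimize

$$J=\int_0^T L(x)\,d\xi. \tag{2}$$

When only an estimate $\hat x$ of the state is available, the optimization must be done on line. Reference [1] tracks the minimizer of the estimated cost-to-go. Wardi, Ding, Egerstedt and Azuma [13] (see also [5]) take one Newton step every $\Delta t$ seconds. They give the local estimate

$$\|\bar\tau(t+\Delta t)-\bar\tau\|\le C\big(\|\bar\tau(t)-\bar\tau\|^2+\Delta t\|\bar\tau(t)-\bar\tau\|+\|e(t+\Delta t)\|\big),$$

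where $\bar\tau(t)$ is the iterate, $\bar\tau$ is the full-information optimum, and $e=\hat x-x$. This estimate presupposes exact derivatives of $J$, which require integration over the remaining horizon. Reference [13] notes that $\Delta t$ must trade accuracy against computing time, and it recommends a fast observer.

We determine the best such trade-off over all algorithms, with effort measured in evaluations of the model $(f_1,\dots,f_{N+1},L)$. The limits on observation and computation interact. An evaluation is informative only near the trajectory that the system will follow, and early in the run the observer has not yet revealed that trajectory.

To state the main result, suppose that the model is $C^r$ and that $\|e(s)\|\le\epsilon(s)$, where $\epsilon$ is nonincreasing. Let the evaluations occur at times $s_1\le\dots\le s_m\le t$, and define $h_*$ by

$$h_*\sum_{i=1}^m\Big(\frac{h_*}{h_*+\epsilon(s_i)}\Big)^{n-1}=1. \tag{3}$$

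Under the local nondegeneracy and transversality assumptions of Section II, the least worst-case error of a deterministic algorithm, at a time $t$ before the first switch, is of exact order

$$\epsilon(t)+h_*^{\,r-1}.$$

For example, take $r=3$ as in [13], $n\ge3$, equally spaced evaluations, and a bound $\epsilon$ that decreases linearly to zero at $t$. Exact computation would give error zero, and a state known from the outset would give order $m^{-2}$. The optimal order is in fact $m^{-1}$, and randomization improves it to exactly $m^{-5/4}$. Deterministic schemes that recompute everything from one sample of the observer cannot beat $m^{-2/3}$.

Section II sets up the problem and reviews the closest earlier work. Section III proves the lower bounds. Section IV gives the algorithms and the resulting rates, and Section V concludes.

## II. PROBLEM FORMULATION AND PREVIOUS RESULTS

Fix integers $n\ge2$, $r\ge3$ and $N\ge1$. A *model* is a $C^r$ function $S=(f_1,\dots,f_{N+1},L)$ on $R^n$. We write $\|S\|_r$ for the largest supremum norm of its partial derivatives of orders $0,\dots,r$.

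Let $y(\xi;S,z,\tau)$ solve (1) with initial state $z$. Let $J(S,z,\tau)$ be its cost, and let $G$ and $H$ be the gradient and Hessian of $J$ in $\tau$. By [6],

$$G_j=q(\tau_j)^T(f_j-f_{j+1})(y(\tau_j)), \tag{4}$$

where the costate $q$ is continuous and satisfies

$$-\dot q=Df_j(y)^Tq+\nabla L(y)\quad\text{on }(\tau_{j-1},\tau_j),\qquad q(T)=0. \tag{5}$$

As in [13], the analysis is local. Fix a nominal triple $(S^0,z^0,\tau^0)$ with trajectory $y^0$ and Hessian $H^0$.

*Assumption 2.1:* We have $\|S^0\|_r<\infty$, $0<\tau^0_1<\dots<\tau^0_N<T$, and $G(S^0,z^0,\tau^0)=0$. The matrix $H^0$ is positive definite, and the one-sided velocities of $y^0$ never vanish.

*Lemma 2.1:* Consider models with $\|S-S^0\|_r\le1$ and vectors $\tau$ near $\tau^0$. Then $y$, $G$ and $H$ are uniformly Lipschitz in $\tau$. For two pairs $(S,z)$ and $(S',z')$ with the same $\tau$, put

$$\delta_k=\|z-z'\|+\max_{j\le k}\max_\xi\|D^j(S-S')(y(\xi))\|.$$

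Then, with a uniform constant $C$,

$$\|y-y'\|_\infty\le C\delta_0,\qquad \|q-q'\|_\infty+\|G-G'\|\le C\delta_1,\qquad \|H-H'\|\le C\delta_2 .$$

*Proof:* The state and the accumulated cost are compositions of $C^3$ flows with bounded derivatives, which gives the first claim. If $F$ is a derivative of $S$ of order at most two and $F'$ is its counterpart for $S'$, then

$$\|F(y)-F'(y')\|\le\|(F-F')(y)\|+C\|y-y'\|.$$

Gronwall's inequality, applied to (1) and then to (5), bounds $y-y'$ and $q-q'$. Equation (4) then bounds $G-G'$. The $\tau$-derivatives of $y$ and $q$ solve linear equations whose coefficients and jumps are polynomials in $q$ and the quantities $F(y)$. Applying Gronwall's inequality to these equations bounds $H-H'$. ■

By the lemma we can fix a small closed ball $U$ about $\tau^0$, and then $\eta\in(0,1]$, with the following properties. For every pair in

$$\mathcal P=\{(S,z):\ \|S-S^0\|_r\le\eta,\ \|z-z^0\|\le\eta\},$$

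the cost is uniformly strongly convex on $U$, and its minimizer $\bar\tau(S,z)$ over $U$ is interior. The trajectories with $\tau\in U$ have speeds uniformly bounded away from zero.

From now on $c$ and $C$ denote positive constants that depend only on $r$, the nominal problem, $U$ and $\eta$. The symbol $\asymp$ denotes equality up to such constants.

**The on-line problem.** Fix a time $0<t\le\min_{\tau\in U}\tau_1$, so that the state $x$ follows the first mode on $[0,t]$. The cost-to-go from $(t,x(t))$ differs from $J$ by a constant on $U$, so $\bar\tau(S,z)$ is the target of [13]. Fix also a nonincreasing function $\epsilon:[0,t]\to[0,1]$ and times $0\le s_1\le\dots\le s_m\le t$, with $m\ge1$. Repeated times represent parallel work, and $s_i=0$ represents off-line work.

An *instance* is a pair $(S,z)\in\mathcal P$ together with a signal $\hat x$ satisfying

$$\|\hat x(s)-x(s)\|\le\epsilon(s),\qquad 0\le s\le t. \tag{6}$$

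An *algorithm* knows the nominal data, $\epsilon$ and the schedule. At time $s_i$ it chooses a point of $R^n$, using the earlier answers and $\hat x|_{[0,s_i]}$. It receives all derivatives of $S$ of orders $0,\dots,r$ at that point. At time $t$ it outputs a vector $\hat\tau$, using all the answers and $\hat x|_{[0,t]}$. Memory and arithmetic are unrestricted.

Let $E^{\rm det}$ be the infimum, over deterministic algorithms, of the supremum of $\|\hat\tau-\bar\tau(S,z)\|$ over instances. Define $E^{\rm ran}$ in the same way, with randomized algorithms and expected error.

Put $\epsilon_i=\epsilon(s_i)$ and

$$w_i(h)=\Big(\frac h{h+\epsilon_i}\Big)^{n-1},\qquad M(h)=\sum_{i=1}^m w_i(h),\qquad A(h)=\frac{h^{r-1}}{\sqrt{1+M(h)}}.$$

For $0<\lambda\le1$ we have

$$\lambda^{n-1}M(h)\le M(\lambda h)\le M(h). \tag{7}$$

Equation (3) reads $h_*M(h_*)=1$. It has a unique root, and $1/m\le h_*\le n$.

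**Previous results.** This way of counting effort comes from information-based complexity [12]. For $C^r$ initial-value problems, Kacewicz showed that the optimal error has order $m^{-r}$ with adaptive evaluations [9] and $m^{-r/n}$ with nonadaptive ones [10]. Randomization gives $m^{-r-1/2}$ [7]. References [3], [8] compute a whole parametric family of solutions or integrals at once.

In those works, no information about the initial state arrives during the computation. Equation (3) gives $h_*=1/m$ when all $\epsilon_i=0$ and $h_*\asymp m^{-1/n}$ when all $\epsilon_i=1$, in analogy with Kacewicz's two cases, and it covers every intermediate case. One power of $h_*$ is lost here because (5) involves derivatives of the model.

Computing ahead of the measurement is established practice in predictive control [4], [15]. We know of no earlier lower bound that accounts for both the observer error and the timing of the evaluations.

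Our proofs borrow three devices: bumps hidden along a poorly sampled corridor [10], Bakhvalov's random signs [2], and the multilevel decomposition of Heinrich and Sindambiwe [8]. The new elements are an observer signal that reveals the corridor one scale at a time, and algorithms that extract the weight $w_i$ from every evaluation.

## III. LOWER BOUNDS

The lower bounds need the optimal trajectories from nearby initial states to spread out. Let $u_1,u_2,\dots$ denote coordinate vectors.

*Assumption 3.1:* There is a time $\xi_0\in(0,T)$, not a nominal switching time, with the following properties. Here $\Pi$ is the orthogonal projection onto $\dot y^0(\xi_0)^\perp\cong R^{n-1}$.

1. $y^0(\xi)\ne y^0(\xi_0)$ for all $\xi\ne\xi_0$.
2. $\nu:=-\Pi\,\frac{\partial y}{\partial\tau}(\xi_0;S^0,z^0,\tau^0)\,(H^0)^{-1}u_1\ne0$.
3. The map $z\mapsto\big(\bar\tau_1(S^0,z),\ \Pi\,y(\xi_0;S^0,z,\bar\tau(S^0,z))\big)$ has a nonsingular derivative at $z^0$.

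For an example in any dimension $n\ge2$, take $N=1$, $T=3$, $z^0=0$, $f_1=u_1$ and $f_2=u_2$. Let $L=\|x\|^2/2$, smoothly cut off far from the origin. Then

$$G=(3-\tau)\big(z_1-z_2+\tfrac32(\tau-1)\big),\qquad \bar\tau=1-\tfrac23(z_1-z_2),\qquad H^0=3.$$

At $\xi_0=2$ we have $\Pi y=(z_1+\tau,z_3,\dots,z_n)$, so both assumptions hold.

We now construct the hard instances. All of them have the nominal dynamics.

**Coordinates.** Flowing the hyperplane $y^0(\xi_0)+\dot y^0(\xi_0)^\perp$ along the active mode gives $C^r$ coordinates $(\sigma,\pi)\in R\times R^{n-1}$ centered at $y^0(\xi_0)$. In these coordinates the mode is $\dot\sigma=1$, $\dot\pi=0$, and $D\pi=\Pi$ at the center. Put $\ell(z,\tau)=\pi(y(\xi_0;S^0,z,\tau))$.

By condition 1 and compactness, there is $b>0$ such that every trajectory with $(z,\tau)$ near $(z^0,\tau^0)$ crosses the coordinate box $[-b,b]^n$ exactly once, along $\pi=\ell(z,\tau)$. Adding to $L$ a function $g$ supported in this box therefore adds

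$$\int g(\sigma,\ell(z,\tau))\,d\sigma \tag{8}$$

to the cost.

Let $\tilde\tau(z,\kappa)$ be the stationary point near $\tau^0$ of $J(S^0,z,\tau)+\kappa\,\nu^T\ell(z,\tau)$. By the implicit function theorem it is $C^1$, and $\partial\tilde\tau_1/\partial\kappa=\|\nu\|^2$ at $(z^0,0)$. Hence, near that point,

$$\partial\tilde\tau_1/\partial\kappa\ge c. \tag{9}$$

By condition 3 there is a Lipschitz map $a\mapsto z(a)$, defined near $0\in R^{n-1}$, such that

$$z(0)=z^0,\qquad \tilde\tau_1(z(a),0)=\tau_1^0,\qquad \ell\big(z(a),\tilde\tau(z(a),0)\big)=a. \tag{10}$$

**Observer signals.** Let $h=2^{-K}$ with $K\ge1$, and let $\beta>0$ be a small constant. Let $\chi$ equal $1$ on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between. For $\omega=(\omega_1,\dots,\omega_K)$ with $\omega_k\in\{-1,1\}^{n-1}$, define

$$a(\rho)=\beta\sum_{k=1}^K2^{-k}\chi(2^k\rho)\,\omega_k,\qquad a=a(0).$$

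We call the possible values of $a$ *lanes*. Different $\omega$ give lanes at least $2\beta h$ apart. The terms of the sum vary on nonoverlapping intervals of $\rho$, so $a(\cdot)$ is Lipschitz with constant $2\beta\sqrt{n-1}$.

The true initial state is $z(a)$. The estimate $\hat x(s)$ is the state reached at time $s$ by the first mode started at $z(a(\epsilon(s)))$. Then $\|e(s)\|\le C\beta\,\epsilon(s)$, so (6) holds for small $\beta$. Since $\epsilon$ is nonincreasing, the history $\hat x|_{[0,s]}$ depends only on those $\omega_k$ with $2^{-k}>\epsilon(s)$.

**Costs.** Let $p$ be an integer with $1\le p\le1/h$. Fix a smooth function $\varphi$ supported in $(0,1)$ with integral one. Fix a smooth function $\psi$ supported in the open unit ball of $R^{n-1}$, with $\psi(v)=\nu^Tv$ for $\|v\|\le\frac12$. For coefficients $\theta_{a',j}\in\{-1,0,1\}$, let $S_\theta$ be obtained from $S^0$ by adding to the running cost

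$$g_\theta(\sigma,\pi)=\gamma h^r\sum_{\text{lanes }a'}\ \sum_{j=0}^{p-1}\theta_{a',j}\,\varphi\Big(\frac{p\sigma}b-j\Big)\psi\Big(\frac{\pi-a'}{\beta h}\Big).$$

The supports of the products $\varphi\psi$ are pairwise disjoint, and we call them *cells*. For small $\beta$ they lie in the box. Each differentiation costs a factor of at most $C/h$, so $(S_\theta,z(a))\in\mathcal P$ for a small constant $\gamma$, chosen after $\beta$.

Where $\|\ell-a\|<\beta h/2$, the added cost (8) equals $\kappa\,\nu^T(\ell-a)$, with

$$\kappa=\frac{\gamma b}{\beta}\cdot\frac{h^{r-1}}p\sum_{j}\theta_{a,j}. \tag{11}$$

By (10), at $\tau=\tilde\tau(z(a),\kappa)$ we have $\|\ell-a\|\le C|\kappa|<\beta h/2$, again for small $\gamma$. This point is therefore stationary for $S_\theta$, and uniqueness in $U$ gives

$$\bar\tau(S_\theta,z(a))=\tilde\tau(z(a),\kappa). \tag{12}$$

*Lemma 3.1:* Fix $\theta$ and a deterministic algorithm, and draw $\omega$ uniformly. The number $X$ of evaluations that fall in cells of the true lane satisfies $\mathbb EX\le2^{n-1}M(h)$.

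*Proof:* The model does not depend on $\omega$. By induction, the $i$th evaluation point is thus a function of those $\omega_k$ with $2^{-k}>\epsilon_i$. Condition on these vectors, and let $k'$ be the number of remaining indices.

We have $2^{k'}h\ge\epsilon_i$. This follows from the definition of $k'$ if $k'<K$, and from $2^Kh=1$ if $k'=K$. The true lane is conditionally uniform on $2^{(n-1)k'}$ values, and the evaluation point belongs to a cell of at most one lane. The conditional probability of a hit is therefore at most

$$2^{-(n-1)k'}\le\min\{1,h/\epsilon_i\}^{n-1}\le2^{n-1}w_i(h).$$

Summing over $i$ proves the lemma. ■

*Proposition 3.1:* Under Assumptions 2.1 and 3.1,

$$E^{\rm det}\ge c\big(\epsilon(t)+h_*^{r-1}\big),\qquad E^{\rm ran}\ge c\Big(\epsilon(t)+\sup_{0<h\le h_*}A(h)\Big).$$

*Proof:* We first obtain the term $\epsilon(t)$. By condition 3, the gradient $v$ of $\bar\tau_1(S^0,\cdot)$ at $z^0$ is nonzero. With $S=S^0$ and $c$ small, the signal $\hat x=y^0$ satisfies (6) for both initial states $z^0\pm c\,\epsilon(t)v$. These two instances supply identical information, and their targets differ by at least a constant times $\epsilon(t)$. This gives the first term of both bounds.

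Next let $h=2^{-K}\le2^{-n-2}h_*$, and put $p=\lceil2^{n+1}M(h)\rceil$. Since $h\le1/8$ and $M(h)\le1/h_*$, we have $p\le1/(2h)+1\le1/h$. Lemma 3.1 and Markov's inequality give, for each $\theta$,

$$\mathbb P(X\le p/2)\ge1/2. \tag{13}$$

For the deterministic bound, take the largest such $h$. Run the algorithm with $\theta=0$, and choose $\omega$ with $X\le p/2$. Let $\theta^\pm$ equal $\pm1$ on the unvisited cells of the true lane and zero elsewhere. The runs on $\theta^+$ and $\theta^-$ coincide with the run on $\theta=0$, so they have the same output. By (9)–(12), their targets satisfy

$$c\,h_*^{r-1}\le\pm\big(\bar\tau_1(S_{\theta^\pm},z(a))-\tau_1^0\big)\le C\,h_*^{r-1}. \tag{14}$$

The output misses one of these targets by at least $ch_*^{r-1}$.

For the randomized bound, draw $\omega$ uniformly and let the $\theta_{a',j}$ be independent uniform signs, independent of $\omega$. It suffices to bound from below the average error of each deterministic algorithm.

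Condition on $\omega$ and on the sequence of visited cells with their signs. This fixes $X$ and the output, and leaves the unvisited signs independent and uniform. Let $Y$ be the sum of the unvisited signs on the true lane. If $X\le p/2$, then $Y$ has at least $p/2$ terms, and so $\mathbb E|Y|\ge c\sqrt p$.

The law of $Y$ is symmetric. By (9), (11) and (12), replacing $Y$ by $-Y$ moves $\bar\tau_1$ by at least $ch^{r-1}|Y|/p$. The conditional expected error is thus at least a constant times $h^{r-1}p^{-1/2}$, and (13) gives $E^{\rm ran}\ge cA(h)$.

Finally, given any $h'\le h_*$, take the largest dyadic $h\le2^{-n-2}h'$. Since $M(h)\le M(h')$, we have $A(h)\ge cA(h')$. ■

Because a switch is irreversible, the deterministic bound cannot be avoided by postponing the decision.

*Corollary 3.1:* Let Assumptions 2.1 and 3.1 hold, and take $t=\tau_1^0$. Consider a deterministic controller that may execute the first switch at any time. It has the information of Section II before $t$, and complete information from $t$ on. There is an instance with the following properties:

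- $|\bar\tau_1-t|\le Ch_*^{r-1}$;
- until the switch, $e(s)=0$ whenever $\epsilon(s)\le ch_*$;
- the executed switch misses $\bar\tau_1$ by at least $ch_*^{r-1}$.

*Proof:* The derivation of (14) did not use the restriction $t\le\min_U\tau_1$. The controller switches before $t$ either on both of $\theta^\pm$ or on neither. By (14), it is too early for $\theta^+$ in the first case and too late for $\theta^-$ in the second. The estimate is exact when $\epsilon(s)\le h/2$, since then $a(\epsilon(s))=a$. ■

## IV. ON-LINE ALGORITHMS

The algorithms need only Assumption 2.1. Call $(S',z')\in\mathcal P$ *consistent at time $s$* if $S'$ reproduces all answers received so far and its first-mode trajectory satisfies $\|x'(s)-\hat x(s)\|\le\epsilon(s)$. The true pair is consistent. Fix a rule that selects one consistent pair from the data.

Write $\bar\tau,\bar y$ for the true optimum and its trajectory, and $\bar\tau',\bar y'$ for those of $(S',z')$. Say that a scale $h\in(0,1]$ is *resolved* if $h=1$ or if every point of $\bar y$ is within distance $h$ of an evaluated point.

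*Lemma 4.1:* Suppose that $h$ is resolved and that $(S',z')$ is consistent at time $s$. Then, for $j\le r$ and $v\in R^n$,

$$\|D^j(S-S')(v)\|\le C\big(h+\operatorname{dist}(v,\bar y)\big)^{r-j}. \tag{15}$$

Moreover,

$$\|z-z'\|\le C\big(\epsilon(s)+h^r\big),\qquad \|\bar\tau-\bar\tau'\|+\|\bar y-\bar y'\|_\infty\le C\big(\epsilon(s)+h^{r-1}\big). \tag{16}$$

*Proof:* Inequality (15) is trivial for $h=1$. Otherwise it is Taylor's theorem at the nearest evaluated point. On $[0,s]$ we have $x=\bar y$, and $\|x(s)-x'(s)\|\le2\epsilon(s)$. Gronwall's inequality, run backward from $s$, bounds $z-z'$. Strong convexity and Lemma 2.1 then give

$$c\|\bar\tau-\bar\tau'\|\le\|G(S',z',\bar\tau)-G(S,z,\bar\tau)\|\le C\big(\epsilon(s)+h^{r-1}\big).$$

The bound on the trajectories follows from Lemma 2.1. ■

Since speeds are bounded, there is a constant $C_1$ with the following property. If $2h$ is resolved and $\rho=\epsilon(s)+h$, then $\bar y$ stays in the ball of radius $C_1\rho$ about $\bar y'(\xi)$ during $[\xi,\xi+\rho]\cap[0,T]$.

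*Algorithm 4.1:* Perform passes $k=1,2,\dots$ while evaluations remain. In pass $k$, set $h=2^{-k}$ and $\xi=0$, and repeat the following steps until $\xi\ge T$.

*Step 1.* At the time $s$ of the next evaluation, put $\rho=\epsilon(s)+h$ and select a consistent pair. List an $h$-net, with at most $C(\rho/h)^n$ points, of the ball of radius $C_1\rho$ about $\bar y'(\xi)$.

*Step 2.* Evaluate the listed points in turn. If $\epsilon(s')+h<\rho/2$ at the time $s'$ of a pending evaluation, abandon the list and return to Step 1.

*Step 3.* When the list is completed, replace $\xi$ by $\xi+\rho$.

At time $t$, output $\bar\tau'$ for a pair that is consistent at that time.

*Proposition 4.1:* Under Assumption 2.1, Algorithm 4.1 resolves a scale that is at most $Ch_*$, and its error is at most $C(\epsilon(t)+h_*^{r-1})$.

*Proof:* By induction and the choice of $C_1$, completing pass $k$ resolves the scale $2^{-k}$.

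Consider one pass. Every evaluation made from a list with parameter $\rho$ has $w_i(h)\le(2h/\rho)^{n-1}$. The evaluations from that list therefore have total weight at most $C\rho/h$.

The parameters $\rho$ in a pass are nonincreasing and at most $2$. Those of the completed lists sum to at most $T+2$. Those of the abandoned lists sum to at most $4$, since each abandonment more than halves $\rho$. At most one list is left unfinished. Hence

$$\sum_{i\text{ in pass }k}w_i(2^{-k})\le C2^k .$$

Let $k$ be the first pass that is not completed. Since each $w_i$ is nondecreasing in $h$,

$$M(2^{-k})\le\sum_{j\le k}\ \sum_{i\text{ in pass }j}w_i(2^{-j})\le C2^k .$$

For $h\ge h_*$ we have $hM(h)\ge h/h_*$. It follows that $2^{-k}\le Ch_*$. The scale $2^{1-k}$ is resolved, and Lemma 4.1 completes the proof. ■

Algorithm 4.1 uses only the current value of $\epsilon$. It needs neither $t$ nor the future schedule, so a single run satisfies the bound at all admissible decision times.

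The next algorithm is randomized and does use this information. It ends with a Newton step whose gradient is estimated by sampling. Put $h_k=2^{-k}h_*$ and $A_k=A(h_k)$, and note that $A_0\asymp h_*^{r-1/2}$.

*Proposition 4.2:* Under Assumption 2.1,

$$E^{\rm ran}\le C\Big(\epsilon(t)+\sum_{k\ge0}A_k\Big).$$

*Proof:* We may assume that $h_*\le1/8$ and $\epsilon(t)\le h_*^{r-1}$, since otherwise Proposition 4.1 suffices.

*(a) A deterministic stage.* Let $m_1$ be the largest index with $\sum_{i\le m_1}w_i(h_*)\le M(h_*)/2$. This sum is at least $M(h_*)/2-1\ge1/(4h_*)$, so the root of (3) for the first $m_1$ evaluations is at most $4h_*$. Running Algorithm 4.1 on these evaluations resolves a scale that is at most $Ch_*$. Below, consistency refers only to these $m_1$ answers, so the selected pairs are not random.

Let $(S',z')$ be the pair selected at time $t$. Let $q'$ and $H'$ be its costate and Hessian at $\bar\tau'$, and put $\Delta=S-S'$ and $\zeta=\epsilon(t)+h_*^r$. Lemma 4.1 gives

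$$\|z-z'\|\le C\zeta,\qquad\|\bar\tau-\bar\tau'\|\le Ch_*^{r-1},\qquad\|D^j\Delta(\bar y'(\xi))\|\le Ch_*^{r-j}. \tag{17}$$

*(b) Reduction to an integral.* Let $y$ and $q$ correspond to $(S,z,\bar\tau')$. Lemma 2.1, with the $\delta_k$ measured along $\bar y'$, gives

$$y-\bar y'=O(\zeta),\qquad q-q'=O(h_*^{r-1}),\qquad H(S,z,\bar\tau')-H'=O(h_*^{r-2}).$$

Subtracting the two costate equations, and using $h_*^{2r-2}\le\zeta$, we obtain

$$-\tfrac{d}{d\xi}(q-q')=Df_j'(\bar y')^T(q-q')+D(f_j-f_j')(\bar y')^Tq'+\nabla(L-L')(\bar y')+O(\zeta).$$

Since $G(S',z',\bar\tau')=0$, equation (4) gives

$$G_j(S,z,\bar\tau')=(q-q')(\bar\tau_j')^T(f_j'-f_{j+1}')(\bar y'(\bar\tau_j'))+O(\zeta).$$

By variation of constants, $G(S,z,\bar\tau')=I+O(\zeta)$, where

$$I=\int_0^T\Lambda(\xi)\,D\Delta(\bar y'(\xi))\,d\xi$$

and the $\Lambda(\xi)$ are uniformly bounded linear maps determined by $(S',z')$. We also have $G(S,z,\bar\tau')=H'(\bar\tau'-\bar\tau)+O(h_*^{2r-3})$, and $2r-3\ge r$. Therefore

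$$\bar\tau=\bar\tau'-(H')^{-1}I+O(\zeta). \tag{18}$$

*(c) Decomposition by scale.* Let $K$ be the largest $k$ with $M(h_k)\ge8$ and $h_k\ge h_*^2$. The index $k=0$ satisfies both conditions. One of them fails at $K+1$, which implies

$$h_K^{r-1}\le C(A_{K+1}+A_0). \tag{19}$$

Take nested partitions of $R^n$ into half-open cubes of side $h_k$, $0\le k\le K$. On each cube of level $k$, let $P_k$ be the Taylor polynomial of $D\Delta$ of degree $r-2$ about the center. Put $P_{-1}=0$. For a cube $Q$ of level $k$, define

$$I_Q=\int_{\{\xi:\ \bar y'(\xi)\in Q\}}\Lambda(\xi)\,(P_k-P_{k-1})(\bar y'(\xi))\,d\xi .$$

At time $t$, this vector can be computed from evaluations at the centers of $Q$ and, if $k>0$, of its parent.

Taylor's theorem, together with (17) for $k=0$, bounds the integrand by $Ch_k^{r-1}$. The trajectory spends time at most $Ch_k$ in $Q$. Indeed, $[0,T]$ splits into a bounded number of intervals, on each of which the velocity has a component of at least $c$ in a fixed direction. The times spent in the cubes of one level sum to $T$, so

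$$\sum_{Q\text{ of level }k}\|I_Q\|^2\le Ch_k^{2r-1},\qquad I=\sum_{k\le K}\ \sum_{Q\text{ of level }k}I_Q+O(h_K^{r-1}). \tag{20}$$

*(d) Sampling.* Group the remaining evaluations into couples $(i,i+1)$, with $i$ in the set $\mathcal I=\{m_1+1,m_1+3,\dots\}\cap[1,m-1]$. Put $W_k=\sum_{i\in\mathcal I}w_i(h_k)$.

The ratio $w_i(h_k)/w_i(h_*)$ is nondecreasing in $i$, so $\sum_{i>m_1}w_i(h_k)\ge M(h_k)/2$. The weights $w_i(h_k)$ are themselves nondecreasing in $i$ and at most one, so the same sum is at most $2W_k+2$. Thus

$$W_k\ge M(h_k)/4-1\ge M(h_k)/8,\qquad k\le K. \tag{21}$$

For $i\in\mathcal I$, select a pair that is consistent at time $s_i$. By (16) and the inequalities $h_*^{r-1}\le h_*^2\le h_k$, its optimal trajectory is within $C_2(\epsilon_i+h_k)$ of $\bar y'$, for a constant $C_2$. Let $B_{ik}$ be the set of cubes of level $k$ that come within this distance of that trajectory. This set is known at time $s_i$ and contains every cube of level $k$ visited by $\bar y'$. Covering the trajectory by balls of radius $\rho=\epsilon_i+h_k$ shows that

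$$|B_{ik}|\le\frac C\rho\Big(\frac\rho{h_k}\Big)^n=\frac C{h_kw_i(h_k)}. \tag{22}$$

Independently for each $i\in\mathcal I$, draw a level $k\le K$ with probability $p_k=A_k/\sum_{j\le K}A_j$, and then draw $Q$ uniformly from $B_{ik}$. Spend the couple on the evaluations needed for $I_Q$. At time $t$ form

$$Z_i=\frac{w_i(h_k)}{W_k}\cdot\frac{|B_{ik}|}{p_k}\,I_Q,\qquad \hat I=\sum_{i\in\mathcal I}Z_i,$$

and output $\hat\tau=\bar\tau'-(H')^{-1}\hat I$.

The mean of $\hat I$ is the double sum in (20). By independence and (20)–(22),

$$\mathbb E\|\hat I-\mathbb E\hat I\|^2\le\sum_{i\in\mathcal I}\sum_{k\le K}\frac{w_i(h_k)^2\,|B_{ik}|}{W_k^2\,p_k}\,Ch_k^{2r-1}\le C\sum_{k\le K}\frac{h_k^{2r-2}}{p_kW_k}\le C\Big(\sum_{k\le K}A_k\Big)^2 .$$

Together with (18)–(20) and $h_*^r\le CA_0$, this proves the proposition. ■

We can now state the main result.

*Theorem 4.1:* Let Assumptions 2.1 and 3.1 hold. Uniformly in the time $t$, the bound $\epsilon$ and the schedule of Section II,

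$$E^{\rm det}\asymp\epsilon(t)+h_*^{r-1},$$

$$c\Big(\epsilon(t)+\max_kA_k\Big)\le E^{\rm ran}\le C\Big(\epsilon(t)+\sum_kA_k\Big).$$

The two bounds on $E^{\rm ran}$ differ by a factor of at most $C\log(m+1)$. If $n\le2r-2$, then $E^{\rm ran}\asymp\epsilon(t)+h_*^{r-1/2}$.

*Proof:* The displayed bounds are Propositions 3.1, 4.1 and 4.2. The terms $A_k$ with $h_k<h_*^2$ sum to at most $Ch_*^{2r-2}\le CA_0$, and there are at most $1+\log_2m$ other terms. By (7), $A_k\le2^{-k(r-1-(n-1)/2)}A_0$, which decays geometrically when $n\le2r-2$. ■

*Corollary 4.1:* In the setting of Theorem 4.1, let $m\ge2$, $s_i=it/m$, and $\epsilon(s)=(1-s/t)^\alpha$ with $\alpha>0$. Put $d=\min\{n-1,1/\alpha\}$. With constants that also depend on $\alpha$,

$$E^{\rm det}\asymp\begin{cases}m^{-(r-1)/(d+1)},&\alpha(n-1)\ne1,\\[2pt](m\log m)^{-(r-1)/n},&\alpha(n-1)=1.\end{cases}$$

If $\alpha(n-1)\ne1$, then

$$E^{\rm ran}\asymp\begin{cases}m^{-(r-1/2)/(d+1)},&d<2r-2,\\[2pt]m^{-(r-1)/d},&d>2r-2.\end{cases}$$

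*Proof:* For $h\le1$,

$$M(h)\asymp1+\sum_{j=1}^{m-1}\min\{1,mh^{1/\alpha}/j\}^{\alpha(n-1)}.$$

This has order $1+mh^d$ if $\alpha(n-1)\ne1$, and order $1+mh^{n-1}\log(2/h)$ otherwise. Solving (3) gives the deterministic rates.

In the first case, $A(h)\asymp\min\{h^{r-1},m^{-1/2}h^{r-1-d/2}\}$. On $(0,h_*]$ this expression peaks at $h\asymp h_*$ if $d<2r-2$, and at $h\asymp m^{-1/d}$ if $d>2r-2$. It decays geometrically over the dyadic scales away from its peak, so $\sum_kA_k\asymp\max_kA_k$. ■

These results bear on three design choices discussed in [13].

**The length of a cycle.** Call a deterministic algorithm a *restart scheme* if, for some fixed $\lambda\in[0,1]$, it uses only the sample $\hat x((1-\lambda)t)$ and the evaluations made from that time on. Consider the setting of Corollary 4.1. The two-state argument in Proposition 3.1, with the signal made exact after the sample, gives an error of at least $c\lambda^\alpha$. The same proposition with $\epsilon\equiv0$ gives $c(1+\lambda m)^{1-r}$. For every $\lambda$, the error is therefore at least

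$$c\,m^{-\alpha(r-1)/(\alpha+r-1)},$$

which is polynomially worse than the optimum. The algorithm of [13] forms each gradient from one sample, but it also carries information between cycles. Its implementations are subject to Theorem 4.1, and we do not claim this stronger bound for them.

For $r=3$, $\alpha=1$ and $n\ge3$, the rates compare as follows.

| Class of algorithms | Order of the least error |
|---|---|
| Deterministic, all evaluations at time $0$ | $m^{-2/n}$ |
| Restart schemes | at least $m^{-2/3}$ |
| Deterministic, on line | $m^{-1}$ |
| Randomized, on line | $m^{-5/4}$ |
| Deterministic, state known from the outset | $m^{-2}$ |

**On-line versus off-line work.** If $\alpha<1/(n-1)$, the deterministic rate is $m^{-(r-1)/n}$. This is also the rate obtained by making all evaluations at time zero. Below this threshold, using the observer to place the evaluations gains only a constant factor.

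**The speed of the observer.** Suppose that the evaluations are equally spaced and that $\epsilon(s)=\exp(-\mu s)$. At least half of them have $\epsilon_i\le\epsilon(t/2)$, so $h_*\le\max\{\epsilon(t/2),2^n/m\}$. Since $\epsilon(t/2)^{r-1}\le\epsilon(t)$, we obtain $E^{\rm det}\asymp\epsilon(t)+m^{1-r}$, uniformly in $\mu>0$. For such observers the two errors simply add. The larger errors of Corollary 4.1 arise when precise state information arrives only shortly before the decision.

## V. CONCLUSIONS

Near an optimum satisfying Assumptions 2.1 and 3.1, the best deterministic accuracy of on-line timing optimization is governed by the scalar equation (3). The term proportional to the observer error bound is unavoidable. A finite number of model evaluations adds the term $h_*^{r-1}$, which depends on the whole history of that bound.

The lower bounds remain valid when arithmetic is charged as well. The upper bounds count evaluations only, and we have not bounded the arithmetic needed to select a consistent model. Efficient implementations, and the remaining logarithmic gap for randomized algorithms when $n\ge2r-1$, are left open.

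## REFERENCES

[1] S. Azuma, M. Egerstedt, and Y. Wardi. Output-Based Optimal Timing Control of Switched Systems. *Hybrid Systems: Computation and Control*, LNCS 3927, pp. 64–78, 2006.

[2] N.S. Bakhvalov. On the Approximate Calculation of Multiple Integrals. 1959. English translation in *J. Complexity*, Vol. 31, 2015.

[3] T. Daun and S. Heinrich. Complexity of Parametric Initial Value Problems in Banach Spaces. *J. Complexity*, Vol. 30, 2014.

[4] M. Diehl, H.G. Bock, and J.P. Schlöder. A Real-Time Iteration Scheme for Nonlinear Optimization in Optimal Feedback Control. *SIAM J. Control and Optimization*, Vol. 43, pp. 1714–1736, 2005.

[5] X.C. Ding, Y. Wardi, and M. Egerstedt. On-Line Optimization of Switched-Mode Dynamical Systems. *IEEE Trans. on Automatic Control*, Vol. 54, 2009.

[6] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Trans. on Automatic Control*, Vol. 51, pp. 110–115, 2006.

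[7] S. Heinrich and B. Milla. The Randomized Complexity of Initial Value Problems. *J. Complexity*, Vol. 24, pp. 77–88, 2008.

[8] S. Heinrich and E. Sindambiwe. Monte Carlo Complexity of Parametric Integration. *J. Complexity*, Vol. 15, pp. 317–341, 1999.

[9] B. Kacewicz. Optimal Solution of Ordinary Differential Equations. *J. Complexity*, Vol. 3, pp. 451–465, 1987.

[10] B. Kacewicz. Asymptotically Tight Worst Case Complexity Bounds for Initial-Value Problems with Nonadaptive Information. arXiv:1709.09951, 2018.

[11] B. Stellato, S. Ober-Blöbaum, and P.J. Goulart. Second-Order Switching Time Optimization for Switched Dynamical Systems. *IEEE Trans. on Automatic Control*, Vol. 62, pp. 5407–5414, 2017.

[12] J.F. Traub, G.W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, New York, 1988.

[13] Y. Wardi, X.C. Ding, M. Egerstedt, and S. Azuma. On-Line Optimization of Switched-Mode Systems: Algorithms and Convergence Properties. *IEEE Conf. on Decision and Control*, 2007.

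[14] X. Xu and P.J. Antsaklis. Optimal Control of Switched Autonomous Systems. *IEEE Conf. on Decision and Control*, pp. 4401–4406, 2002.

[15] V.M. Zavala and L.T. Biegler. The Advanced-Step NMPC Controller: Optimality, Stability and Robustness. *Automatica*, Vol. 45, pp. 86–93, 2009.
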